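# Learning All DFA from Target-Independent Simple Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parekh and Honavar proved that DFA are efficiently learnable when examples are drawn from the universal distribution *conditional on the target*. Under the unconditional universal distribution $\mathbf m$ their result covers only DFA of logarithmic Kolmogorov complexity, and they asked what happens beyond that. We answer this question for the entire class. Every $N$ state DFA can be PAC learned under $\mathbf m$, on strings of length at most $n$ and with error $\epsilon$, by an algorithm that outputs a DFA in time $(Nn/\epsilon)^{O(\lg n)}$. Polynomial time suffices if the output may be nondeterministic. With a DFA as output, polynomial time is possible if and only if $NP\subseteq P/poly$. Under a standard lattice assumption the exponent $O(\lg n)$ is optimal up to a factor $O(\lg\lg n)$.

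**Keywords:** DFA inference, simple PAC learning, universal distribution, proper learning, collusion

## 1. Introduction

Labeled examples alone are a poor source of information about a deterministic finite automaton (DFA). Finding a smallest consistent DFA is NP-hard (Gold, 1978). Under arbitrary distributions, DFA cannot be PAC learned by DFA unless $NP=RP$ (Chalermsook et al., 2014). Cryptographic assumptions exclude other kinds of hypotheses as well (Kearns & Valiant, 1989). Efficient algorithms therefore rely on help, such as answers to queries (Angluin, 1987) or a characteristic sample of the target (Oncina & García, 1992).

Pitt (1989) asked whether DFA become PAC identifiable under the uniform distribution or another known simple distribution. The uniform case is hard if suitable local pseudorandom generators exist (Daniely & Vardi, 2021), although random targets can be learned (Cheng, 2026). Li and Vitányi (1991) introduced the *simple PAC* model, in which examples come from the universal distribution $\mathbf m$. In the *PACS* model of Denis et al. (1996), this distribution is conditioned on a description of the target. Medvedev et al. (2026) study a similar distinction between training distributions that do and do not depend on the target.

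The closest earlier work is that of Parekh and Honavar (2001). Their main theorem states that all DFA are PACS learnable. As they point out, a PACS sample is likely to contain an encoding of the target, so the model permits collusion. Under $\mathbf m$, where this cannot be arranged, they learn the DFA of Kolmogorov complexity $O(\lg N)$. There are only polynomially many of these, and they leave open even the case of polylogarithmic complexity. Castro and Guijarro (2000) give a general transfer between the two models with the same logarithmic restriction. We know of no later work that removes it.

We learn all DFA under $\mathbf m$, with neither conditioning on the target nor a bound on its complexity. The learner outputs a DFA with at most $nN+2$ states in quasi-polynomial time (Theorem 1), or an NFA of that size in polynomial time (Theorem 2). We do not obtain polynomial time and a deterministic output together, and we prove that this is unavoidable: the combination is possible exactly when $NP\subseteq P/poly$ (Theorem 3). This settles Pitt's question for $\mathbf m$, up to that standard conjecture. Theorem 4 shows, under a lattice assumption, that our quasi-polynomial bound is nearly optimal. The earlier hardness proofs do not apply here, because a reduction must now label every string of low complexity, including strings designed to defeat it.

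Section 2 fixes the model. Section 3 builds automata from the labels of spliced strings, and Section 4 shows that $\mathbf m$ supplies these labels. Section 5 constructs the hard targets, and Section 6 derives Theorems 3 and 4. Section 7 considers collusion and exact identification. Section 8 closes with open questions.

## 2. Preliminaries

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. The empty string is $\lambda$, and $\Sigma^{\le n}$ is the set of strings of length at most $n$. We write $x[i,j]=x_{i+1}\cdots x_j$. Logarithms to the bases 2 and $e$ are written $\lg$ and $\ln$.

### 2.1. Finite automata

For an automaton $A$, the label $A(x)$ is 1 if $A$ accepts $x$ and 0 otherwise. A nondeterministic automaton (NFA) may have several start states. Automata are represented by explicit transition tables.

### 2.2. Kolmogorov complexity and the universal distribution

Let $K$ denote prefix Kolmogorov complexity. We use three facts about $\mathbf m$ (Li & Vitányi, 1997).

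- It has total mass at most 1 and can be computably approximated from below.
- It dominates every such function up to a constant factor.
- It satisfies $\mathbf m(x)=2^{-K(x)+O(1)}$.

As in Pitt's definition of PAC identification, examples have bounded length. Let $\mathbf m_n$ be $\mathbf m$ conditioned on $\Sigma^{\le n}$, which is the distribution obtained by discarding longer examples. Fix a rational $c_0$ with $0<c_0\le\mathbf m(\lambda)$. Then
$$\mathbf m(x)\le \mathbf m_n(x)\le \mathbf m(x)/c_0\qquad(x\in\Sigma^{\le n}).$$

### 2.3. Simple PAC learning of DFA

*Definition 1.* A *simple PAC learner* receives $N,n,\epsilon,\delta$ and independent examples from $\mathbf m_n$, labeled by an arbitrary DFA $A$ with at most $N$ states. With probability at least $1-\delta$ it must output an automaton $H$ such that $\mathbf m_n\{x: H(x)\ne A(x)\}\le\epsilon$. The learner is *proper* if $H$ is a DFA, of any size.

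We assume that $N$, $n$ and $1/\epsilon$ are integers, each at least 2, and put $\Lambda=Nn/\epsilon$.

## 3. The bisection algorithm

Let $X\subseteq\Sigma^{\le n}$ be nonempty. A *$k$-splice* of $X$ is a string of length at most $n$ made of at most $k$ pieces, each a single letter or a substring of a member of $X$. We use the labels of splices to construct a small automaton that agrees with $A$ on $X$. States are rows of an observation table, as in Gold (1978) and Angluin (1987), but the strings in our table are chosen without looking at any labels. The halving of intervals resembles that in Nisan (1992).

Pad the members of $X$ on the right to length $n$ with a new letter $\#$. Let $A$ stay in its current state on reading $\#$. Write $X[i,j]=\{x[i,j]:x\in X\}$.

Split $[0,n]$ at its midpoint, rounded down, and continue recursively until all intervals have length one. Each $m$ with $0<m<n$ is the midpoint of exactly one interval $[i,j]$. Starting from $U_0=V_n=\{\lambda\}$, define
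$$U_m=U_i\,X[i,m],\qquad V_m=X[m,j]\,V_j .$$
For any string $u$ of length $m\ge1$, let $row_m(u)=(A(uv))_{v\in V_m}$. The algorithm BISECT builds the following automaton.

1. Layer 0 contains the start state, with representative $\lambda$. For $0<m<n$, the states of layer $m$ are the distinct rows of strings in $U_m$, each with one such string as its representative. Layer $n$ contains the rows $(0)$ and $(1)$. There is also a dead state.
2. From a state of layer $m<n$ with representative $u$, the letter $a$ leads to $row_{m+1}(ua)$ if this row is a state of layer $m+1$. All other transitions lead to the dead state.
3. A state of layer $m$ is accepting if $\#^{n-m}$ leads from it to $(1)$. The transitions on $\#$ are then deleted.

*Example.* For $n=4$ we get $U_2=X[0,2]$ and $V_2=X[2,4]$. The next level gives $U_1=X[0,1]$, $V_1=X[1,2]X[2,4]$, $U_3=X[0,2]X[2,3]$ and $V_3=X[3,4]$.

**Lemma 1.** *BISECT uses only the labels of $(2\lceil\lg n\rceil+1)$-splices and runs in time polynomial in $n|X|^{\lceil\lg n\rceil}$. Its output has at most $nN+2$ states and agrees with $A$ on $X$.*

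**Proof:** Each level of the recursion adds one piece, so strings in $U_m$ and $V_m$ have at most $\lceil\lg n\rceil$ pieces. This gives the bounds on labels and time. A row depends only on the state that $A$ reaches. Hence there are at most $(n-1)N+4\le nN+2$ states.

We claim the following for every interval $[i,j]$ of the recursion, every representative $u$ in layer $i$, and every $x\in X$. Reading $x[i,j]$ from the state of $u$, the automaton avoids the dead state before the last letter, and the row computed in step 2 for the last letter is $row_j(u\,x[i,j])$.

For intervals of length one this is the definition. Otherwise let $m$ be the midpoint. By induction, the row computed at position $m$ is that of $u\,x[i,m]$. This string belongs to $U_m$, so its row is a state, with some representative $u'$. By induction again, the row computed at $j$ is $row_j(u'x[m,j])$. The strings $u'$ and $u\,x[i,m]$ receive equal labels under every suffix in $V_m$, and $V_m\supseteq x[m,j]V_j$. Therefore $row_j(u'x[m,j])=row_j(u\,x[i,j])$.

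The claim for $[0,n]$ proves agreement on $X$. □

Two pieces are enough if determinism is not required.

**Lemma 2.** *From the labels of the 2-splices of $X$ one can construct, in polynomial time, an NFA with at most $nN+1$ states that agrees with $A$ on $X$.*

**Proof:** Now put $row_m(u)=(A(uv))_{v\in X[m,n]}$ for $0\le m\le n$. The states of layer $m$ are the rows of strings in $X[0,m]$. For each $ua\in X[0,m+1]$, add a transition on $a$ from $row_m(u)$ to $row_{m+1}(ua)$.

Every $x\in X$ has a path from layer 0 to layer $n$. Consider any path labeled $x$. The entry of its $m$th state at $x[m,n]$ equals the entry of its next state at $x[m+1,n]$, since both are $A(u\,x[m,n])$ when the transition was added for $ua$. The first of these entries is $A(x)$, so the path ends in $(A(x))$. Choose the accepting states and delete $\#$ as in step 3. □

## 4. Learning DFA under the simple PAC model

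We first show that the probable strings form a test set for all small automata at once. The argument is a form of the principle that sets of large probability have simple members (Epstein & Levin, 2011).

**Lemma 3.** *There is a constant $c$ with the following property. If two NFA with at most $nN+2$ states agree on every $x$ with $\mathbf m_n(x)\ge\Lambda^{-c}$, then they disagree with $\mathbf m_n$-probability at most $\epsilon$.*

**Proof:** Let $\mathcal F$ consist of the subsets of $\Sigma^{\le n}$ that are disagreement sets of two such automata. Then $\ln|\mathcal F|=O(n^2N^2)$. Put $\eta=c_0\epsilon/2$, and let $j$ be the largest integer with $j\eta<\mathbf m(\Sigma^{\le n})$.

Approximate $\mathbf m$ from below until the mass found on $\Sigma^{\le n}$ exceeds $j\eta$. This gives a rational function $\mu\le\mathbf m$ on $\Sigma^{\le n}$ that misses mass at most $\eta$. Thus $\mathbf m_n(F)>\epsilon$ implies $\mu(F)>\eta$.

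By a union bound, $O(n^2N^2/\eta)$ independent draws from the normalization of $\mu$ meet every $F\in\mathcal F$ with $\mu(F)>\eta$, with positive probability. Exhaustive search finds the first list of that length with this property. A member of the list is computable from $N,n,1/\epsilon,j$ and its position. Its complexity is therefore $O(\lg\Lambda)$, and its probability is at least $\Lambda^{-c}$. □

We take $c$ large enough that $\mathbf m_n(\lambda)\ge\Lambda^{-c}$.

**Lemma 4.** *Let $0<\theta\le1/2$. Draw a sufficiently large sample of size $O(\theta^{-2}(n+\ln(1/\delta)))$, and let $X$ contain the strings of relative frequency at least $\theta/2$. Then $|X|\le2/\theta$, and with probability at least $1-\delta/2$ the following hold.*

1. *$X$ contains every $x$ with $\mathbf m_n(x)\ge\theta$.*
2. *Every $k$-splice of $X$ has probability at least $(\theta/n)^{c'k}$, where $c'$ is a constant.*

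**Proof:** The bound on $|X|$ is immediate. By Hoeffding's inequality and a union bound over $\Sigma^{\le n}$, with the stated probability all frequencies are within $\theta/4$ of their expectations. This gives part 1. It also shows that members of $X$ have probability at least $\theta/4$, and hence complexity at most $\lg(1/\theta)+O(1)$. A piece of a splice is specified by a letter, or by a member of $X$ and two positions. So a $k$-splice has complexity $O(k\lg(n/\theta))$, which gives part 2. □

**Theorem 1.** *The class of all DFA has a proper simple PAC learner that runs in time $(Nn/\epsilon)^{O(\lg n)}\,\mathrm{poly}(\lg(1/\delta))$ and outputs a DFA with at most $nN+2$ states.*

**Proof:** Consider the algorithm in figure 1.

```
Algorithm A1
Input:  N, n, ε, δ
Output: a DFA

begin
    θ = Λ^(-c);  k = 2⌈lg n⌉ + 1;  ρ = (θ/n)^(c'k)
    Draw a sample and form X as in Lemma 4
    Draw ⌈(1/ρ) ln(2/(ρδ))⌉ further labeled examples
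    if X is nonempty and all labels needed by BISECT have appeared
    then return BISECT(X)
    else return a one state DFA
end
```

*Figure 1.* A proper simple PAC learner.

At most $1/\rho$ strings have probability at least $\rho$. The second sample misses one of them with probability at most $\delta/2$. Hence, with probability at least $1-\delta$, the conclusions of Lemma 4 hold and every $k$-splice appears. By Lemma 1 the output has at most $nN+2$ states and agrees with $A$ on $X$. By Lemma 3 its error is at most $\epsilon$. Both $1/\rho$ and $|X|^{\lceil\lg n\rceil}$ are at most $\Lambda^{O(\lg n)}$. □

**Theorem 2.** *The class of all DFA has a simple PAC learner that outputs an NFA in time polynomial in $N$, $n$, $1/\epsilon$ and $\lg(1/\delta)$.*

**Proof:** Take $k=2$ in figure 1 and use Lemma 2 in place of Lemma 1. □

## 5. Targets whose labels conceal a secret

The idea of the lower bound is as follows. The input shows a table, then reveals an address, and shows the table again much later. An automaton that predicts the address can read the entry the first time. Otherwise it must store the address, and it cannot store many. We arrange such lookups in a tree, so that the results at each level are the predictions for the next. Predictions at the leaves require a secret. The secret influences a label only if the input is inconsistent at every level, and checksums reject almost all such inputs.

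Repeating the input to give a DFA several passes is due to Pitt and Warmuth (1988). Angluin and Kharitonov (1995) used authentication to make unusual inputs uninformative.

### 5.1. Puzzles

Let $\nu$ be a large integer and $k$ an integer with $1\le k\le\lg\nu/\lg\lg\nu$. Put $W=\nu^k$. Let $t=2^\ell$ be the least power of two with $t\ge16\ln(4W^2)$, and let $b=\lceil\lg(16Wt)\rceil$. Then $t,b=O(\lg^2\nu)$, so $(kbt)^k\le\nu^{O(1)}$ with an absolute constant in the exponent.

For random variables $s$ and $p\in\{0,1\}^\ell$, let $\Delta(p\mid s)$ be the total variation distance between $(s,p)$ and $(s,\tilde p)$, where $\tilde p$ is uniform and independent of $s$. Throughout, $\chi$ denotes a nontrivial $\pm1$ valued character of $\{0,1\}^\ell$.

An *$r$-pass program of width $w$* is a layered deterministic automaton, with at most $w$ states per layer, that reads $r$ copies of its input. Its last state determines its output. A *format* consists of positive integers $d,r,r',w\le\nu^{30}$ and a distribution $\mathcal Z$ on $\{0,1\}^d$.

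*Definition 2.* A *puzzle* is an $r'$-pass program of width $w$ that computes from $z\in\{0,1\}^d$ a value $f(z)\in\{0,1\}^\ell$ and a guard bit $g(z)$.

- It is *easy* if some $r$-pass program of width $w$, called a *shortcut*, outputs $f(z)$ whenever $g(z)=1$.
- It is *hard* if, for $z\sim\mathcal Z$, we have $\Pr(g(z)=0)\le b^{-k}/10$, and the last state $s$ of every $r$-pass program of width $W$ satisfies $\Delta(f(z)\mid s)\le1/8$.

The shortcut will be the secret.

### 5.2. A simple distribution

Take the complete $b$-ary tree of height $k$. Each leaf $v$ holds a *seed* $z_v\in\{0,1\}^d$. Each node $v$ other than the root holds a *table* $\tau_v=(\alpha,\beta)$, where $\alpha,\beta\in\{0,1\}^{t\ell L}$ and $L$ is chosen below. Seeds and tables are called *items*.

Divide $\alpha$ and $\beta$ into $t\ell$ blocks of length $L$. The inner products modulo 2 of corresponding blocks form $t$ entries $\tau_v[p]\in\{0,1\}^\ell$, indexed by $p\in\{0,1\}^\ell$. Given a puzzle, define
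$$val(v)=f(z_v)\ \text{ at a leaf},\qquad val(v)=\bigoplus_{u\text{ a child of }v}\tau_u[val(u)]\ \text{ elsewhere}.$$

A table is listed either *interleaved*, as $\alpha_1\beta_1\alpha_2\beta_2\cdots$, or *separated*, as $\alpha\beta$. A *pass* lists once each item introduced so far. The sequence of passes $Sch(v)$ is defined recursively. At a leaf, introduce $z_v$ and make $r$ passes. At an internal node, do the following for each child $u$ in turn.

1. Carry out $Sch(u)$.
2. Introduce $\tau_u$ and make a *fetch pass*, which lists $\tau_u$ first.
3. Make the *evaluation passes* of $u$: there are $r'$ for each leaf in the subtree of $u$, and one for each proper descendant of $u$.

End $Sch(v)$ with a *closing pass*, which lists the tables of the children of $v$ last.

The table $\tau_u$ is separated in the passes strictly between its fetch pass and the closing pass of its parent. It is interleaved in all other passes. Where no order has been prescribed, items appear in order of introduction.

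The number of passes in $Sch(root)$ is $R=O(kb^k(r+r'))$, which does not depend on $L$. Set
$$M=2^bW^{4R},\qquad L=\lceil2t\lg(1+M)\rceil .$$
The total length of the passes is $n=O(Rb^k(d+t\ell L))\le\nu^{O(1)}$. Choose the seeds from $\mathcal Z$ and the tables uniformly, all independently, and write out $Sch(root)$. This defines a distribution $\mathcal D$ on $\{0,1\}^n$. It depends on the format but not on the puzzle.

### 5.3. Hard puzzles defeat small DFA

A *rectangle* is a set of tables of the form $\{\alpha\in I,\ \beta\in J\}$. For a real function $\phi$ of a table, let $\|\phi\|$ be the least sum of absolute values of coefficients in a linear combination of rectangle indicators equal to $\phi$. This norm is submultiplicative, because rectangles are closed under intersection. Call $\phi$ a *test* if $|\phi|\le1$ everywhere and $\|\phi\|\le M$.

**Lemma 5.** *Let $\tau$ be a uniform table, and let $\mu(\tau)$ be any function taking at most $2W^2$ values. For any tests $\phi_{m,p}$,*
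$$\frac1t\sum_p E\big[\phi_{\mu(\tau),p}(\tau)\,\chi(\tau[p])\big]\le\frac38 .$$

**Proof:** Lindsey's lemma states that $(-1)^{\langle x,y\rangle}$, for uniform $x,y\in\{0,1\}^L$, has correlation at most $2^{-L/2}$ in absolute value with every rectangle indicator (Chor & Goldreich, 1988). Fixing all but one pair of blocks gives the same bound for any nonempty product of the $\chi(\tau[p])$ over distinct $p$.

Put $Y_m=\sum_p\phi_{m,p}(\tau)\chi(\tau[p])$. For $\theta>0$ and $|y|\le1$ we have $e^{\theta y}\le\cosh\theta+y\sinh\theta$. Apply this to each summand and expand the product. A term involving $j\ge1$ tests has expectation at most $(\cosh\theta)^tM^j2^{-L/2}$. Thus
$$E\,e^{\theta Y_m}\le(\cosh\theta)^t\big(1+(1+M)^t2^{-L/2}\big)\le2e^{t\theta^2/2}.$$
Jensen's inequality gives $E\max_mY_m\le\ln(4W^2)/\theta+t\theta/2$. For the best $\theta$ this is $\sqrt{2t\ln(4W^2)}\le t/\sqrt8<3t/8$. □

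The next proof removes one child at a time, in the manner of the XOR lemmas of Levin (1987) and of Assadi and N (2021). The norm lets us account for the tables that continue to be listed.

**Lemma 6.** *Suppose the puzzle is hard. Fix a node $v$ and arbitrary values of the items introduced before $Sch(v)$. Let a DFA with at most $W$ states read $Sch(v)$ from any fixed state, and let $s$ be its last state. Then $\Delta(val(v)\mid s)\le1/8$.*

**Proof:** We use induction on the height. At a leaf the DFA acts as an $r$-pass program of width $W$, and Definition 2 applies.

Let $v$ have children $u_1,\dots,u_b$ with tables $\tau=(\tau_1,\dots,\tau_b)$. Let $X_i$ denote the items introduced in $Sch(u_i)$. These determine $p_i=val(u_i)$. Let $s_*$ be the state in the closing pass just before $\tau_1,\dots,\tau_b$ are listed.

Consider a second run with the same $\tau$ and with independent copies $X_i'$ of the $X_i$. Mark its quantities with primes. Fix $\chi$ and put
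$$G_i=(X_i,X_i',\tau_i),\qquad \xi_i=\chi(\tau_i[p_i])\,\chi(\tau_i[p_i']).$$
For any states $\sigma,\sigma'$, restart the two runs in these states just after the first listing of $\tau_i$. For $i=0$, restart them at the beginning of $Sch(v)$. Define
$$F_i(\sigma,\sigma';G_1,\dots,G_i)=E_{G_{i+1},\dots,G_b}\Big[\mathbf 1(s_*=s_*')\prod_{j>i}\xi_j\Big].$$

*Claim 6.1: For $i\ge1$, as a function of $\tau_i$ alone, $F_i$ has norm at most $W^{4R}$.*

Fix all other items. Between the restart and $s_*$, the table $\tau_i$ is listed only in separated form. Record the states of both runs after each occurrence of its $\alpha$ and of its $\beta$. There are at most $W^{4R}$ records. The tables that produce a given record form a rectangle, on which the quantity in brackets is constant. Averaging over the later items preserves the bound.

*Claim 6.2: $|F_i|\le2^{i-b}$ for all values of its arguments.*

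This is clear for $i=b$. Assume it for some $i\ge1$. By Claim 6.1, $2^{b-i}F_i$ is then a test in $\tau_i$, whatever its other arguments are. We have
$$F_{i-1}=E_{G_i}\big[\xi_i\,F_i(\sigma_i,\sigma_i';G_1,\dots,G_i)\big],$$
where $\sigma_i,\sigma_i'$ are the states reached just after the first listing of $\tau_i$.

Fix the arguments of $F_{i-1}$ and also $X_i'$. Let $y$ be the state of the first run at the end of $Sch(u_i)$. The fetch pass begins with $\tau_i$, so the triple
$$\mu_y(\tau_i)=\big(\sigma_i,\ \sigma_i',\ \chi(\tau_i[p_i'])\big)$$
depends on $X_i$ only through $y$. It takes at most $2W^2$ values.

Let $\gamma(y,p)\in[0,1]$ be the supremum of $E[\phi_{\mu_y(\tau_i)}(\tau_i)\chi(\tau_i[p])]$ over all families $(\phi_m)$ of tests. Tests are closed under negation, so for each value of $X_i$,
$$2^{b-i}\,\big|E_{\tau_i}[\xi_iF_i]\big|\le\gamma(y,p_i).$$
By Lemma 5, the average of $\gamma(y,p)$ over $p$ is at most $3/8$ for every $y$. The induction hypothesis for $u_i$ gives $\Delta(p_i\mid y)\le1/8$. Hence $E\,\gamma(y,p_i)\le1/2$. Averaging over $X_i'$ proves the claim.

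Now put $\psi_{\sigma,\chi}(\tau)=E[\mathbf 1(s_*=\sigma)\chi(val(v))\mid\tau]$. Start both runs in the given initial state. Claim 6.2 yields
$$E_\tau\sum_\sigma\psi_{\sigma,\chi}^2=F_0\le2^{-b}.$$
Let $e_{\sigma,p}=\Pr(s_*=\sigma,\,val(v)=p\mid\tau)-\Pr(s_*=\sigma\mid\tau)/t$. By Parseval's identity, $\sum_pe_{\sigma,p}^2=\frac1t\sum_\chi\psi_{\sigma,\chi}^2$. The Cauchy–Schwarz inequality then gives
$$\Delta(val(v)\mid s_*,\tau)=\tfrac12E_\tau\sum_{\sigma,p}|e_{\sigma,p}|\le\tfrac12\sqrt{Wt\,2^{-b}}\le\tfrac18 .$$
The lemma follows, since $s$ is a function of $(s_*,\tau)$. □

### 5.4. Easy puzzles yield small DFA

Every binary string of length $n$ can be divided into passes according to $Sch(root)$. A *fault* is a pair of consecutive passes that give different values to some item. For each pair of consecutive passes, choose independently a uniform linear map over $GF(2)$ from their common items to $\{0,1\}^{\lceil\lg\nu\rceil}$. Call these maps *checksums*, and denote their collection by $h$.

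Given a shortcut, the following procedure $Guess(v)$ runs while $Sch(v)$ is read. It always uses the listings in the current pass. At a leaf it runs the shortcut and returns the output. At an internal node it sets a sum to zero and treats each child $u$ as follows.

1. Compute $\hat p=Guess(u)$.
2. Read $\tau_u[\hat p]$ in the fetch pass.
3. In the evaluation passes, compute $p=val(u)$ in postorder. Run the puzzle at each leaf, rejecting the input if its guard is 0, and use one pass for each lookup. All the tables needed here are interleaved.
4. If $p=\hat p$, a *hit*, add the fetched entry to the sum. Otherwise, a *miss*, put $(u,p)$ in a queue.

In the closing pass, for each queued $(u,p)$ with $u$ a child of $v$, it adds $\tau_u[p]$ to the sum and removes the pair. It then returns the sum. All additions are bitwise modulo 2.

The target $A_h$ rejects if the input is not in $\{0,1\}^n$, if a checksum differs between its two passes, if a guard is 0, or if the queue exceeds $k$ pairs. Otherwise its label is the first bit of $Guess(root)$.

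This computation stores the input position, two checksums, one program state, $O(k)$ strings of $\ell$ bits, and the queue. A queued node is determined by its depth and its rank among its siblings, since its parent is on the current recursion path. Thus $A_h$ is a DFA with at most $n\nu^2w(kbt)^{O(k)}$ states. Fix an absolute integer constant $a$, independent of $k$, such that this number and $n$ are at most $\nu^a$.

Let $B_h$ be the same procedure with two changes: leaves return $0^\ell$, and the queue is unbounded. It can be evaluated in polynomial time from the puzzle and $h$, whether or not a shortcut exists.

**Lemma 7.** *For every easy puzzle and every fixed string $x$, $\Pr_h(A_h(x)\ne B_h(x))\le\nu^{-k}$.*

**Proof:** If $x$ has at least $k$ faults, it passes all checksums with probability at most $\nu^{-k}$, and otherwise both procedures reject it. We show that they agree whenever $x$ has fewer than $k$ faults. The checksums, the guards and the values $p$ in step 3 do not depend on the guesses. We may therefore assume that all checksums and guards succeed.

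*Claim 7.1: The queue of $A_h$ does not overflow.*

Call the passes of steps 1–3 the *span* of $u$. If the span contains no fault, then $u$ is a hit. For a leaf this is the defining property of the shortcut. For an internal node, every child contributes the correct entry whether it is a hit or a miss, so the guess is correct.

A node leaves the queue before any of its ancestors can enter it. Nodes that are queued at the same time therefore have disjoint spans. Each of these spans contains a fault, so there are fewer than $k$ such nodes.

*Claim 7.2: If the procedures return different guesses at a node $v$ of height $j$, then $Sch(v)$ contains at least $j$ faults.*

This is trivial for $j=0$. For $j>0$, some child $u$ contributes differently to the two sums. Both contributions are $\tau_u[p]$ for the same $p$, read in the fetch pass after a hit and in the closing pass after a miss. So $u$ is a hit in one procedure and a miss in the other, and the two listings of $\tau_u$ differ.

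By the first fact the guesses at $u$ differ, so $Sch(u)$ contains at least $j-1$ faults by induction. By the second there is another fault between the fetch pass of $u$ and the closing pass of $v$.

Claim 7.2 at the root proves the lemma. □

**Lemma 8.** *Let $k$ and the format be computable from $\nu$. Suppose that, for large $\nu$, a proper simple PAC learner given $N=\nu^a$, $n$, $\epsilon=\nu^{-3}$ and $\delta=1/20$ runs in at most $T=\nu^k/20$ steps. Then for large $\nu$ there is a distribution on circuits of size $\nu^{O(k)}$ that accepts each easy puzzle with probability at least $0.85$, and each hard puzzle with probability at most $0.05$.*

**Proof:** Choose $h$, and run the learner for at most $T$ steps on strings from $\mathbf m_n$ labeled by $B_h$. Reject unless it outputs a DFA $H$. Using a constant number of strings from $\mathcal D$, estimate the agreement of $H$ with $B_h$ to within $0.05$, with failure probability at most $1/20$. Accept if the estimate exceeds $0.8$.

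All the random choices are independent of the puzzle. Fixing them gives a circuit of the stated size, so we never need to sample $\mathbf m_n$ efficiently.

Suppose the puzzle is easy. By Lemma 7, all the training labels equal those of $A_h$, except with probability $1/20$. On the labels of $A_h$ the learner fails with probability at most $1/20$. The mixture of the distributions $\mathcal D$ with weights $1/(\nu(\nu+1))$ is computable, so $\mathbf m_n(x)=\Omega(\mathcal D(x)/\nu^2)$. A successful $H$ thus has error $O(1/\nu)$ under $\mathcal D$. Strings from $\mathcal D$ have no faults, so $A_h=B_h$ on them. We accept with probability at least $1-3/20$.

Suppose the puzzle is hard. Under $\mathcal D$ all $b^k$ guards equal 1 with probability at least $9/10$, and in that case $B_h$ is the first bit of $val(root)$. The output $H$ has at most $T\le W$ states. By Lemma 6 its agreement with $B_h$ is at most $1/2+1/8+1/10=0.725$. We accept with probability at most $1/20$. □

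## 6. The complexity of proper simple PAC learning

### 6.1. Polynomial time

We use two published results.

- For every fixed $\gamma>0$ it is NP-hard, under randomized polynomial time reductions, to distinguish $\nu$ vertex graphs with chromatic number at most $\nu^\gamma$ from those with independence number at most $\nu^\gamma$ (Feige & Kilian, 1998).
- Given $m$ distinct pairs over a field of size $Q$, one can list all polynomials of degree at most $e$ that pass through more than $\sqrt{em}$ of the pairs, in time polynomial in $m$ and $Q$ (Guruswami & Sudan, 1999).

**Lemma 9.** *Fix $k$ and let $\kappa=k+2$. For large $\nu$ there are a computable format and a polynomial time map from $\nu$ vertex graphs to puzzles of that format with the following property. Chromatic number at most $\nu^{1/\kappa}$ gives an easy puzzle, and independence number at most $\nu^{1/\kappa}$ gives a hard one.*

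**Proof:** A *question* is a tuple $(v_1,\dots,v_\kappa,j,x,y)$. To draw one, choose the vertices $v_1,\dots,v_\kappa,u$ and the index $j\le\kappa$ uniformly and independently, and let $(x,y)$ be $(v_j,u)$ in sorted order. The *answer* is 1 if $xy$ is an edge and $v_j=x$, and is 0 otherwise.

A seed consists of $\ell$ groups of $\nu^3$ independent questions. Bit $i$ of $f$ is the parity of the answers in group $i$. The guard checks that every question is well formed and has $v_j\in\{x,y\}$. Two passes per question suffice to compute $f$ and $g$: one to read $j$, and one to read $v_j,x,y$. Take $r'=2\ell\nu^3$, $r=1$ and $w=\nu^5$.

Given a coloring with at most $\nu^{1/\kappa}$ colors, the shortcut stores the colors of $v_1,\dots,v_\kappa$, which takes at most $\nu$ states. It answers 1 if $xy$ is an edge and $v_j$ has the color of $x$. This is correct whenever $v_j\in\{x,y\}$.

Now suppose that independent sets have size at most $\nu^{1/\kappa}$. Let a program of width $W$ read one question from a fixed state, and let $\sigma$ be its state after $v_\kappa$. Call a vertex $x$ *likely* for $(\sigma,j)$ if $\Pr(v_j=x\mid\sigma)\ge1/(2\kappa\nu)$.

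At least half of the tuples leading to $\sigma$ have all their coordinates likely. If the $\kappa$ sets of likely vertices are all independent sets, then at most $2\nu$ tuples lead to $\sigma$. States of this kind have total probability at most $2\nu W/\nu^\kappa\le1/2$.

For every other $\sigma$, there are an index $j$ and an edge $xy$, with $x<y$, whose ends are both likely. The ending $(j,x,y)$ then occurs with each of the two answers with conditional probability at least $\rho=1/(2\kappa^2\nu^2)$. In both cases it leads to the same last state. These contributions cancel, so
$$\sum_s\big|E[\mathbf 1(\text{last state}=s)(-1)^{\text{answer}}]\big|\le1-\rho .$$

For a whole seed, the vector $(E[\mathbf 1(\text{last state}=s)\chi(f)])_s$ is obtained by multiplying one transition matrix per question. At least $\nu^3$ of these matrices are signed by the answer and have absolute row sums at most $1-\rho$. The others are stochastic. Summing over $\chi$ gives $\Delta(f\mid s)\le t(1-\rho)^{\nu^3}\le1/8$ for large $\nu$. The guard is always 1 under $\mathcal Z$. □

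**Theorem 3.** *The class of all DFA has a proper simple PAC learner running in time polynomial in $N$, $n$, $1/\epsilon$ and $1/\delta$ if and only if $NP\subseteq P/poly$.*

**Proof:** Suppose there is such a learner. On the inputs of Lemma 8 its running time is at most $\nu^C$, where $C$ does not depend on $k$. Choose a constant $k>C$. Lemmas 8 and 9 give random circuits of polynomial size for the problem of Feige and Kilian with $\gamma=1/(k+2)$. For some choice of $O(\nu^2)$ of these circuits, their majority is correct on all $\nu$ vertex instances. Hence $NP\subseteq P/poly$.

Conversely, suppose $NP\subseteq P/poly$. By Occam's razor (Blumer et al., 1987), it suffices to find an $N$ state DFA consistent with $O((N\lg N+\ln(2/\delta))/\epsilon)$ examples. This can be done with a circuit that decides satisfiability for formulas of length at most $u$, where $u$ is a sufficiently large polynomial in $\Lambda/\delta$. The learner has no advice, so it must recover this circuit from its examples.

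The first smallest such circuit is computable from $u$. It has an encoding of at most $e$ bits, where $e$ is a fixed polynomial in $u$. Let $Q$ be the least power of two above $2eu^3$. Let $\pi$ be the polynomial over $GF(Q)$ whose coefficients are the bits of the encoding. Each pair $(\zeta,\pi(\zeta))$ is a string of length $2\lg Q$ and complexity at most $\lg Q+2\lg u+O(1)$.

If $n\ge2\lg Q$, each of these $Q$ pairs has probability at least $\theta=1/(Qu^3)$. With probability at least $1-\delta/2$, Lemma 4 gives a set of at most $2Qu^3$ strings containing all of them. Since $Q>\sqrt{2eQu^3}$, list decoding produces a list that includes $\pi$. The learner tries each listed circuit and keeps a resulting $N$ state DFA that is consistent with its sample.

If $n<2\lg Q$, every string in $\Sigma^{\le n}$ has probability at least $2^{-O(n)}\ge Q^{-O(1)}$. A polynomial sample contains all of them with probability at least $1-\delta$. The learner returns the prefix tree acceptor of the positive examples. □

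### 6.2. A nearly matching exponent

A quantitative bound requires a quantitative assumption.

*Assumption LWE.* There are primes $q=q(\nu)\in[\nu^9,2\nu^9]$ and noise distributions on the integers in $[-\nu,\nu]$ such that no family of circuits of size $\nu^{\lg\nu}$ distinguishes the following with advantage $1/2$ for all large $\nu$:

- a uniform matrix $Y\in\mathbb Z_q^{\nu^2\times\nu^2}$;
- $Y=BC+E$, where $B\in\mathbb Z_q^{\nu^2\times\nu}$ and $C\in\mathbb Z_q^{\nu\times\nu^2}$ are uniform and $E$ has independent noise entries.

The second distribution is the lossy matrix distribution of Alwen et al. (2013). By a hybrid argument over columns, the assumption follows from the subexponential hardness, for circuits, of learning with errors with polynomial modulus (Regev, 2009).

**Theorem 4.** *Under Assumption LWE, no proper simple PAC learner for DFA runs in time $(Nn/\epsilon)^{o(\lg n/\lg\lg n)}$, even for $\delta=1/20$.*

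**Proof:** Let $k=\lfloor\lg\nu/\lg\lg\nu\rfloor$, so that $b^k\le\nu^{2+o(1)}$. A seed is a uniform pair $x,y\in\{0,1\}^{\nu^2}$, listed as $xy$. Take $r=\nu$, $r'=\nu^2$ and $w=\nu^{30}$.

Divide $\mathbb Z_q$ into $t$ intervals whose sizes differ by at most one. Given $Y$, let $f$ name the interval that contains $x^TYy$. Let $g=1$ if all residues within distance $\nu^5$ of $x^TYy$ lie in that interval. One pass per row of $Y$ computes both.

If $Y=BC+E$, the puzzle is easy. Indeed, $x^TBCy=\sum_{i\le\nu}(x^TB)_i(Cy)_i$ can be computed in $\nu$ passes with width $q^3$, and $|x^TEy|\le\nu^5$.

Now let $Y$ be uniform, and let $\omega$ be a primitive complex $q$th root of unity. For $j\ne0$ in $\mathbb Z_q$ and any product set $S$ of pairs $(x,y)$, two applications of the Cauchy–Schwarz inequality give
$$\big|E_{x,y}[\mathbf 1_S\,\omega^{jx^TYy}]\big|^4\le E_{x,x',y,y'}\,\omega^{j(x-x')^TY(y-y')}.$$
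The right side is nonnegative, and its mean over $Y$ is $\Pr(x=x'\text{ or }y=y')\le2^{1-\nu^2}$. By Markov's inequality, for all but an $o(1)$ fraction of $Y$ it is at most $2^{-\nu^2/2}$ for every $j\neq0$.

Fix such a $Y$. A $\nu$-pass program of width $W$ partitions the seeds into at most $W^{2\nu}$ product sets, on each of which its last state $s$ is constant. By Fourier inversion, $(s,x^TYy)$ is within distance
$$qW^{2\nu}2^{-\nu^2/8}=2^{-\Omega(\nu^2)}$$
of $s$ paired with an independent uniform residue. Therefore $\Delta(f\mid s)\le t/q+o(1)\le1/8$, and $\Pr(g=0)=O(t\nu^{-4})\le b^{-k}/10$. The puzzle is hard.

Since $\nu\le n\le\nu^a$, a learner with the stated running time takes $\nu^{o(k)}$ steps on the inputs of Lemma 8. That lemma and averaging give circuits of size $\nu^{O(k)}\le\nu^{\lg\nu}$ with advantage $0.8-o(1)$. This contradicts the assumption. □

## 7. Collusion and exact identification

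The strings drawn in Theorems 1 and 2 are independent of the target. Everything the learner finds out about the target comes from the labels, so the collusion described by Parekh and Honavar is impossible.

The proofs of these two theorems also hold with $\mathbf m(\cdot\mid y)$ and $K(\cdot\mid y)$, for any string $y$. The constants do not depend on $y$, and the learner need not know it. The PACS model is the special case in which $y$ describes the target.

Parekh and Honavar identify their targets exactly. Under $\mathbf m$, this cannot extend beyond logarithmic complexity. For $j\le\min(n,N-2)$, some $x\in\{0,1\}^j$ has $\mathbf m_n(x)\le2^{-j}$. The language $\{x\}$ has a DFA with $j+2$ states and complexity $O(j)$. A sample of fewer than $2^j/4$ examples omits $x$ with probability above $3/4$. No learner using such a sample can identify both $\{x\}$ and the empty language with probability $2/3$. Exact identification therefore needs superpolynomially many examples once $j=\omega(\lg N)$.

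## 8. Discussion

Examples from the universal distribution suffice to approximate every DFA, without any dependence of the distribution on the target. The cost depends on the form of the hypothesis. An NFA can be found in polynomial time. A DFA can be found in quasi-polynomial time, and in polynomial time only if NP has polynomial size circuits.

The lower bounds use only two properties of $\mathbf m_n$: it is independent of the target, and it dominates $\mathcal D$ up to a fixed polynomial factor. They apply to any family of distributions with these properties.

Two questions remain. The first is to close the $\lg\lg n$ gap between the exponents in Theorems 1 and 4. The second concerns computability. Lemma 3 uses exhaustive search to show that certain strings are simple, and we do not know whether Theorems 1 and 2 hold for a version of $\mathbf m$ that can be sampled in polynomial time.
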